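# A SHORT PROOF OF THE ABBOTT–BRENT THEOREM ON FAST LOCAL CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x^*$ be a fixed point, for every $h$, of the iteration $x_{k+1}=G(x_k,h_k)$, and let $\partial_xG$ have bounded partial derivatives near $(x^*,h^*)$. A theorem of Abbott and Brent states that if $\partial_xG(x^*,h^*)^m=0$ and $h_k\to h^*$ with $R$-order $q$, then local convergence is $R$-superlinear, with $R$-order at least $\min(2^{1/m},q)$. We prove this by measuring the error in a norm which changes at each step. One telescoping identity then gives local convergence, superlinearity and the order. Short proofs of the accompanying theorems on explicit multistep methods are included.

## 1. Introduction

A zero $x^*$ of a continuously differentiable map $f:D\subset R^n\to R^n$, whose Jacobian $J$ is nonsingular at $x^*$, can be sought by integrating

$$\dot x=g(x),\qquad g(x)=-J(x)^{-1}f(x). \tag{1.1}$$

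Abbott and Brent [2] showed that suitable Runge–Kutta and multistep formulae, with suitable step lengths, approach $x^*$ much faster than the exact trajectory does. Their lower bounds on the order of convergence, for both kinds of formula, rest on one result [2, Theorem 3.3] about iterations

$$x_{k+1}=G(x_k,h_k),\qquad k=0,1,\dots, \tag{1.2}$$

whose limiting derivative $A=\partial_xG(x^*,h^*)$ satisfies $A^m=0$. That result is the subject of this paper.

The argument in [2] has four stages. Convergence and superlinearity are taken from a variable step form of Ostrowski's theorem, whose proof is to be adapted from Ortega and Rheinboldt [9, §10.1]. The error is then expanded over $m$ steps. The expansion is reduced to a nonlinear scalar recurrence for every $m$-th error. Finally the decay of solutions of that recurrence is stated, without details. An erratum [3] notes that the general theory in [2] needs differentiability to be uniform in $h$, and refers to Abbott's thesis [1] for the correction. I have not examined the proof in [1], and the comparisons made here are with [2]. For related work on superlinear convergence when $G$ does not depend on $h$, see Cătinaş [6] and Jiao and Gao [8].

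We replace all four stages by one induction. To prove a proposed bound $\|x_k-x^*\|\le b_k$, we measure the $k$-th error in the norm

$$V_k(x)=\frac{\|x\|}{b_k}+\frac{\|Ax\|}{b_{k+1}}+\dots+\frac{\|A^{m-1}x\|}{b_{k+m-1}}. \tag{1.3}$$

The linear part of a step deletes the first term of this sum, and the remainder adds no more than was deleted. The theorem follows from two choices of $b_k$. The only result quoted in its proof is the mean value inequality.

The ingredients have a history. For geometric $b_k$, (1.3) is a multiple of the familiar adapted norm $\sum_j\theta^{-j}\|A^jx\|$ (compare Holmes [7]). Norms which vary along an orbit are the Lyapunov norms of smooth dynamics [4]. Nonexponential rates for perturbed difference equations are treated by Bento and Silva [5], and comparison with a scalar majorant is classical [9]. The contribution here is to take the desired error bounds themselves as the weights, so that the adapted norm also yields the sharp order.

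Section 2 proves the theorem and applies it to Runge–Kutta methods. Section 3, on which that proof does not depend, treats multistep methods.

## 2. Single step methods

### 2.1. General theory

We use the terminology of [2] and [9]. Let $G:D\times D_h\subset R^n\times R\to R^n$. A point $x^*$ is a *fixed point* of (1.2) if $G(x^*,h)=x^*$ for every $h\in D_h$. It is a *point of attraction with $h$-domain $I$* if the iterates stay in $D$ and tend to $x^*$ whenever $x_0$ lies in a certain neighbourhood of $x^*$ and all the $h_k$ lie in $I$.

For a sequence $x_k\to x^*$ put

$$R_1\{x_k\}=\limsup_{k\to\infty}\|x_k-x^*\|^{1/k},\qquad R_p\{x_k\}=\limsup_{k\to\infty}\|x_k-x^*\|^{1/p^k}\quad(p>1).$$

These numbers lie in $[0,1]$. For an iterative process $\mathcal I$, let $R_p(\mathcal I,x^*)$ be the supremum of $R_p\{x_k\}$ over all sequences generated by $\mathcal I$ which converge to $x^*$. The *$R$-order* of a sequence or process is $\inf\{p\ge1: R_p=1\}$, with $\inf\emptyset=\infty$. For a process it is written $O_R(\mathcal I,x^*)$.

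Fix any vector norm and the induced matrix norm. Our one estimate is the following, in which $x^*=0$ and $h^*=0$.

LEMMA 2.1. *Let $A^m=0$ and $M=\sum_{j=0}^{m-1}\|A^j\|$. Suppose that, for $\|x\|\le\delta$ and $|h|\le\delta$, $G(x,h)$ is defined and*

$$\|G(x,h)-Ax\|\le K(\|x\|+|h|)\,\|x\|. \tag{2.1}$$

*Let $\delta\ge b_0\ge b_1\ge\dots>0$, and suppose that, for all $k\ge0$, $|h_k|\le\delta$ and*

$$KM\,b_k(b_k+|h_k|)\le b_{k+m}. \tag{2.2}$$

*If $\|x_0\|\le b_{m-1}/M$, then the iterates (1.2) are defined and $\|x_k\|\le b_k$ for all $k$.*

PROOF. Since $\{b_k\}$ is nonincreasing and $A^m=0$, the norms (1.3) satisfy

$$\frac{\|x\|}{b_k}\le V_k(x)\le\frac{M\|x\|}{b_{k+m-1}},\qquad V_{k+1}(Ax)=V_k(x)-\frac{\|x\|}{b_k}.$$

In particular $V_0(x_0)\le1$. If $V_k(x_k)\le1$, then $\|x_k\|\le b_k\le\delta$, so $x_{k+1}$ is defined. By (2.1) and (2.2),

$$\begin{aligned}
V_{k+1}(x_{k+1})&\le V_{k+1}(Ax_k)+V_{k+1}(x_{k+1}-Ax_k)\\
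&\le V_k(x_k)-\frac{\|x_k\|}{b_k}+\frac{KM(b_k+|h_k|)\,\|x_k\|}{b_{k+m}}\\
&\le V_k(x_k)\le1 .
\end{aligned}$$

The lemma follows by induction. ∎

A geometric and a doubly exponential choice of $b_k$ now give the main theorem.

THEOREM 2.1 (Abbott and Brent [2, Theorem 3.3]). *Let $x^*$ be a fixed point of (1.2). Suppose that, on an open neighbourhood of $(x^*,h^*)$ contained in $D\times D_h$, the derivative $\partial_xG$ exists and has bounded partial derivatives $\partial_{xx}G$ and $\partial_{xh}G$. Let $A=\partial_xG(x^*,h^*)$ have spectral radius zero, and let $m$ be the least positive integer with $A^m=0$. Then, for the process $\mathcal I$ given by (1.2):*

(i) *$x^*$ is a point of attraction, with an interval about $h^*$ as $h$-domain;*

(ii) *if $h_k\to h^*$, then $R_1(\mathcal I,x^*)=0$;*

(iii) *if $h_k\to h^*$ with $R$-order $q\ge1$, then $O_R(\mathcal I,x^*)\ge\min(2^{1/m},q)$.*

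PROOF. Translate so that $x^*=0$ and $h^*=0$. The mean value inequality, applied to $\partial_xG$ in each variable in turn, gives $K,\delta>0$ such that

$$\|\partial_xG(x,h)-A\|\le K(\|x\|+|h|)\qquad(\|x\|\le\delta,\ |h|\le\delta).$$

Applied to $x\mapsto G(x,h)-Ax$, which vanishes at $0$, it then gives (2.1). Decrease $\delta$ so that $\delta\le1$ and $2KM\delta\le1$.

(i) Let $0<\theta<1$ and take $b_k=\delta\theta^{k+m}$. If $|h_k|\le\delta\theta^m$ for all $k$, then

$$KM\,b_k(b_k+|h_k|)\le 2KM\delta\,\theta^m b_k\le b_{k+m}.$$

By the lemma, $\|x_k\|\le b_k\to0$ whenever $\|x_0\|\le b_{m-1}/M$.

(ii) Let $\{x_k\}$ be any sequence of iterates tending to $0$. For each $\theta\in(0,1)$, the estimate in (i) applies to the tail $\{x_{N+k},h_{N+k}\}$ once $N$ is large. Thus $\|x_{N+k}\|\le\theta^k$, so $R_1\{x_k\}\le\theta$. As $\theta$ is arbitrary, $R_1\{x_k\}=0$.

(iii) There is nothing to prove if $q=1$. Otherwise let $1<p<\min(2^{1/m},q)$ and take $b_k=\delta\,2^{-p^k}$. Since $R_p\{h_k\}<1$, there is a $\gamma\in(0,1)$ with $|h_k|\le\gamma^{p^k}$ for large $k$. Hence, for all large $N$ and all $k\ge0$,

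$$|h_{N+k}|\le\bigl(\gamma^{p^N}\bigr)^{p^k}\le(\delta/2)^{p^k}\le b_k .$$

Because $p^m\le2$, it follows that

$$KM\,b_k(b_k+|h_{N+k}|)\le2KM\,b_k^2\le\delta\,2^{-2p^k}\le b_{k+m}.$$

The lemma therefore applies to a tail of any sequence of iterates tending to $0$, and gives $\|x_{N+k}\|\le2^{-p^k}$. So $R_s\{x_k\}=0$ for $1\le s<p$, for every such sequence. Thus $O_R(\mathcal I,x^*)\ge p$, and we let $p$ increase to $\min(2^{1/m},q)$. ∎

The continuity of $\partial_{xx}G$, which is assumed in [2], was not needed. Also (2.1) is uniform in $h$, so the point raised in [3] calls for no further hypothesis in this theorem.

The bound in (iii) is attained for every $m\ge1$ and $1<q<\infty$. To see this take $n=m$, $h_k=2^{-q^k}$ and

$$G\bigl((\xi_1,\dots,\xi_m),h\bigr)=\bigl(\xi_2,\dots,\xi_m,\ \xi_1(\xi_1+h)\bigr).$$

Here $A$ is the shift, which is nilpotent of index $m$. Since $G$ is continuous and $h_k$ eventually lies in the $h$-domain, every sufficiently small $x_0$ gives $x_k\to0$. Choose such an $x_0$ with positive coordinates. The first coordinate $u_k$ of $x_k$ satisfies $u_{k+m}=u_k(u_k+h_k)$, so

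$$u_{im}\ge u_0^{2^i}\qquad\text{and}\qquad u_{im}\ge u_0\prod_{l=0}^{i-1}h_{lm}\ge u_0\,2^{-q^{im}/(q^m-1)}.$$

Hence $R_p\{x_k\}=1$ whenever $p>2^{1/m}$ or $p>q$.

### 2.2. Runge–Kutta methods

We recall how the theorem is used in [2]. Since $f(x)=J(x^*)(x-x^*)+o(\|x-x^*\|)$ and $J^{-1}$ is continuous at $x^*$, the vector field in (1.1) satisfies

$$g(x^*)=0,\qquad g'(x^*)=-I. \tag{2.3}$$

Let $G(x,h)$ be one step of an explicit Runge–Kutta method for (1.1). Let $P$ be the stability polynomial of the method, so that a step for $\dot x=\lambda x$ multiplies $x$ by $P(h\lambda)$. If $f$ is three times continuously differentiable, then $G$ is twice continuously differentiable near each point $(x^*,h)$. By (2.3) and the chain rule,

$$G(x^*,h)=x^*,\qquad\partial_xG(x^*,h)=P(-h)I.$$

If $P(-h^*)=0$ for a real $h^*$, Theorem 2.1 applies with $m=1$. Step lengths tending to $h^*$ with $R$-order $q$ then give a process of $R$-order at least $\min(2,q)$.

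## 3. Multistep methods

Consider the explicit $r$-step formula

$$\sum_{j=0}^r\alpha_jx_{k+j}=h\sum_{j=0}^{r-1}\beta_j\,g(x_{k+j}), \tag{3.1}$$

and write $\rho(\lambda)=\sum\alpha_j\lambda^j$ and $\sigma(\lambda)=\sum\beta_j\lambda^j$. The methods of [2, §4.2] are those for which

$$\rho(\lambda)=\lambda^r-h^*\sigma(\lambda),\qquad\rho(1)=0. \tag{3.2}$$

These conditions force $h^*\ne0$. As an integration formula, (3.1) has *order at least $s$* if $\sum\alpha_jy(j)=\sum\beta_jy'(j)$ for every polynomial $y$ of degree at most $s$. The attainable order is found in [2] from logarithmic power series. It can also be read off from Lagrange interpolation.

THEOREM 3.1 (compare [2, Theorem 4.3]). *For each $h^*\ne0$ there is exactly one $\sigma$ of degree at most $r-1$ for which the method (3.1), (3.2) has order at least $r-1$. This method has order at least $r$ for at most $r$ values of $h^*$.*

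PROOF. The operator $Ly=h^*y+y'$ is a bijection on the polynomials of degree at most $s$, with inverse $L^{-1}w=\sum_{i\ge0}(-1)^iw^{(i)}/(h^*)^{i+1}$. With $\rho(\lambda)=\lambda^r-h^*\sigma(\lambda)$ and $w=Ly$, the condition for order at least $s$, which includes $\rho(1)=0$, becomes

$$\sum_{j=0}^{r-1}\beta_jw(j)=(L^{-1}w)(r)\qquad(\deg w\le s). \tag{3.3}$$

Let $\ell_0,\dots,\ell_{r-1}$ be the Lagrange basis for the nodes $0,\dots,r-1$. For $s=r-1$, (3.3) says exactly that $\beta_j=(L^{-1}\ell_j)(r)$ for each $j$.

For $s=r$, (3.3) must also hold for $\omega(t)=t(t-1)\cdots(t-r+1)$, which vanishes at the nodes. This requires

$$\sum_{i=0}^r(-1)^i\,\omega^{(i)}(r)\,(h^*)^{r-i}=0,$$

an equation of degree $r$ in $h^*$, since $\omega(r)=r!\ne0$. ∎

The rate of convergence follows from Theorem 2.1 by the usual passage to a one step iteration, as in [2] and Voigt [10].

THEOREM 3.2 ([2, Theorem 4.4]). *Let $g$ be as in (1.1), and suppose that $g''$ exists and is bounded near $x^*$. If (3.2) holds and $h=h^*$, then the process (3.1) converges to $x^*$ from all starting values $x_0,\dots,x_{r-1}$ sufficiently close to $x^*$, and its $R$-order is at least $2^{1/r}$.*

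PROOF. By (3.2) the method is

$$x_{k+r}=\sum_{j=0}^{r-1}h^*\beta_j\bigl(x_{k+j}+g(x_{k+j})\bigr),\qquad\sum_{j=0}^{r-1}h^*\beta_j=1.$$

Thus $z_k=(x_k,\dots,x_{k+r-1})$ satisfies $z_{k+1}=\hat G(z_k)$, where $\hat G$ fixes $z^*=(x^*,\dots,x^*)$ and has a bounded second derivative near $z^*$. By (2.3), $x+g(x)$ has derivative zero at $x^*$. Hence $\hat G'(z^*)$ is the shift $(v_1,\dots,v_r)\mapsto(v_2,\dots,v_r,0)$, which is nilpotent of index $r$.

Apply Theorem 2.1 with $m=r$ and constant $h_k$, so that $q=\infty$. Its conclusions pass to $\{x_k\}$, because $x_k\to x^*$ if and only if $z_k\to z^*$, and $\|x_k-x^*\|\le\|z_k-z^*\|$ when the norm on $(R^n)^r$ is the maximum over the blocks. ∎

## 4. Conclusion

All three assertions of the Abbott–Brent theorem follow from the identity $V_{k+1}(Ax)=V_k(x)-\|x\|/b_k$. No preliminary convergence theorem, expansion over several steps or analysis of a nonlinear recurrence is required. The two terms in $\min(2^{1/m},q)$ come from the two conditions used to verify (2.2): $b_k^2$ is at most a fixed multiple of $b_{k+m}$, and the error in the step length is at most $b_k$.
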